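\documentclass[12pt]{amsart}
\usepackage[hmargin=1in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assump}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\ex}{\mathrm{e}}

\title[The index formula for Poissonian L\'evy bandits]{A short proof of the index formula for L\'evy bandits under Poissonian decision times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
P\'erez and Yamazaki computed the Gittins index of a L\'evy arm when decisions are taken at the arrivals of an independent Poisson process. We give a short proof of their formula, valid for every real L\'evy process and every nondecreasing reward whose discounted sum is absolutely integrable. It uses no optimal stopping theory: every stopping rule gives a subsolution of a Lindley equation, and the first passage rule gives the solution. The same equation yields their scale function formulas for spectrally one-sided arms, and the weak convergence of the measures representing the index to that of Kaspi and Mandelbaum as the arrival rate grows.

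\medskip
\noindent AMS 2020 Subject Classifications: 60G51, 60G40, 90B36

\noindent\textbf{Keywords:} multi-armed bandits, Gittins index, L\'evy processes, Lindley equation
\end{abstract}

\maketitle

\section{Introduction}

In a multi-armed bandit, a controller divides its time among independent projects, called arms, each of which moves and pays only while it is in use. The Gittins index \cite{GJ} ranks the arms one at a time. It is the best ratio of expected discounted reward to expected discounted time that a stopping rule can achieve on a single arm. Kaspi and Mandelbaum \cite{KM95} evaluated this ratio in continuous time for L\'evy arms with increasing continuous rewards.

P\'erez and Yamazaki \cite{PY} allowed decisions only at Poisson times. Their main theorem \cite[Theorem 3.1]{PY} evaluates the index for a strictly increasing reward satisfying an integrability condition. Following \cite{KM98}, the proof introduces a family of stopping problems with a running charge and shows that their value is monotone and convex in the charge. It then describes the optimal rule by Snell's theory, and uses strict monotonicity of the index to turn this rule into a first passage time. Scale function formulas follow from resolvent identities for Poisson-observed processes, and the high-rate limit from four transform computations. Noba, P\'erez, Yamazaki and Zhang \cite{NPYZ} have since extended the theorem to renewal decision times and order-preserving Markov arms, again through Snell's theory. For L\'evy arms they compute the index by a Wiener--Hopf factorization.

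In this paper we compare stopping rules directly. The index is the largest integral of the reward against a normalized occupation measure. Conditioning on one step shows that the tail of any such measure satisfies a linear inequality, with equality for the first passage rule. Because of discounting, the inequality can be compared with the equation in one line. Hence the first passage rule has the largest tail, and is optimal for all nondecreasing integrable rewards at once. The proof needs no value function, no existence theorem for optimal rules and no monotonicity of the index. We then solve the equation to recover the other results of \cite{PY}, namely Propositions 4.1, 4.2, 5.1 and 5.2 there.

The ingredients have precedents. The equation is that of Lindley \cite{Lindley} with killing. Boxma, Kella and Mandjes \cite[Proposition 2]{BKM} showed that its unique solution is the law of a random walk maximum at a geometric time, and transforms of this maximum for Poisson-observed L\'evy processes are given in \cite{BM,BKM}. Linear constraints on occupation measures are familiar from the linear programming approach to stopping \cite{CS}, and our picture of the argument comes from the restart formulation of Katehakis and Veinott \cite{KV}. For the link between indices and running maxima, see \cite{KM95,BEK,Sexton}. What we add is the direct comparison that proves Theorem \ref{thm_main}, which we have not seen used for this purpose.

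Section \ref{sec_prelim} fixes notation and recalls the classical index. Section \ref{sec_model} describes the model and contains the whole proof of the main theorem. Section \ref{sec_onesided} treats spectrally one-sided arms and Section \ref{sec_conv} the high-rate limit. Section \ref{sec_concl} closes with an extension.

\section{Preliminaries}\label{sec_prelim}

\subsection{Notation}
The index concerns one arm, so we fix a real L\'evy process $X$ with $X(0)=0$ and write the arm started at $x$ as $x+X$. The discount rate is $q>0$. For $s>0$, $\ex_s$ is an exponential variable of rate $s$, independent of everything else.

We use the basic property of the stochastic order. If probability measures $\nu,\nu'$ satisfy $\nu((a,\infty))\le\nu'((a,\infty))$ for all $a\in\R$, then their quantile functions are ordered. Hence $\int f\,\diff\nu\le\int f\,\diff\nu'$ for every nondecreasing $f$ that is integrable under both.

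\subsection{L\'evy bandits}
Suppose that decisions can be taken continuously and that the reward rate $r$ is increasing, continuous and suitably integrable. The index found in \cite{KM95} is then $\int r(x+y)\mu(\diff y)$, where
\begin{equation}\label{mu}
\mu:=\text{the law of }\sup_{0\le t<\ex_q}X(t).
\end{equation}
In \cite{KM95,PY} this measure is specified by its Laplace transform $\kappa(q,0)/\kappa(q,\theta)$, with $\kappa$ the Laplace exponent of the ascending ladder process. The two descriptions agree by \cite[Theorem 6.15]{K}. We mention these facts only to put a name to the limit in Section \ref{sec_conv}.

\section{Periodic observation models}\label{sec_model}

Let $T_0=0$, and let $T_1<T_2<\cdots$ be the arrivals of a Poisson process of rate $\lambda>0$, independent of the arms. An arm chosen at $T_k$ runs until $T_{k+1}$ while the others are frozen. For our fixed arm, put
\[
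S_k:=X(T_k),\qquad \A_k:=\sigma\big(T_1,\dots,T_k,\ X(t\wedge T_k),\,t\ge0\big).
\]
Set $p:=q+\lambda$ and $\beta:=\lambda/p<1$. Let $\xi$ have the law of $X(\ex_p)$ and be independent of everything else.

Given $\A_k$, the process $X(T_k+\cdot)-S_k$ and the gap $T_{k+1}-T_k$ are independent copies of $X$ and $T_1$. Therefore, for Borel $f\ge0$,
\begin{equation}\label{step}
\begin{split}
\E\big[e^{-qT_{k+1}}f(S_{k+1})\,\big|\,\A_k\big]
&=\beta e^{-qT_k}\,\E\big[f(S_k+\xi)\,\big|\,\A_k\big]\\
&=\lambda\,\E\Big[\int_{T_k}^{T_{k+1}}e^{-qs}f(X(s))\,\diff s\,\Big|\,\A_k\Big],
\end{split}
\end{equation}
since all three equal $\lambda e^{-qT_k}\int_0^\infty e^{-pt}\,\E[f(y+X(t))]\,\diff t$ evaluated at $y=S_k$.

\subsection{Problem 1}
In the first model of \cite{PY}, an arm chosen in state $y$ pays the lump sum $R(y)$.

\begin{assump}\label{ass}
The function $R:\R\to\R$ is nondecreasing, and
\[
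\E\Big[\sum_{k\ge0}e^{-qT_k}|R(x+S_k)|\Big]<\infty,\qquad x\in\R.
\]
\end{assump}

This is \cite[Assumption 3.1]{PY} without strict monotonicity.

\subsection{Problem 2}
In the second model the arm pays at rate $r(y)$ while it runs. We assume that $r$ is nondecreasing and that $\E\int_0^\infty e^{-qs}|r(x+X(s))|\,\diff s<\infty$ for all $x$. By \eqref{step}, this is Problem 1 with
\begin{equation}\label{Rr}
R(x):=p^{-1}\,\E[r(x+\xi)].
\end{equation}
This $R$ is nondecreasing, and \eqref{step} applied to $|r(x+\cdot)|$ and summed over $k$ gives the integrability in Assumption \ref{ass}.

\subsection{Gittins index}
For an $(\A_k)$-stopping time $M$ with values in $\{1,2,\dots,\infty\}$, define its weight and its normalized occupation measure by
\[
w_M:=\E\Big[\sum_{0\le k<M}e^{-qT_k}\Big],\qquad
\nu_M(B):=\frac1{w_M}\,\E\Big[\sum_{0\le k<M}e^{-qT_k}1_B(S_k)\Big].
\]
Then $1\le w_M\le\sum_{k\ge0}\beta^k<\infty$, and $\nu_M$ is a probability measure. The Gittins index is
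\begin{equation}\label{index}
\Gamma(x):=\sup_M\int R(x+y)\,\nu_M(\diff y).
\end{equation}
By Assumption \ref{ass}, the integrals converge absolutely and are bounded in $M$. In \cite{PY} the index is introduced as the zero of $\gamma\mapsto\sup_M w_M\big(\int R(x+y)\nu_M(\diff y)-\gamma\big)$. The bounds on $w_M$ show that this function has the sign of $\Gamma(x)-\gamma$, so the definitions agree.

\begin{lemma}\label{lem}
Let $D$ be a bounded Borel function with $D(a)\le0$ for $a<0$ and $D(a)\le\beta\,\E[D(a-\xi)]$ for $a\ge0$. Then $D\le0$.
\end{lemma}

\begin{proof}
The number $d:=\sup_a\max\{D(a),0\}$ is finite and satisfies $d\le\beta d$, so $d=0$.
\end{proof}

Let $\tau:=\inf\{k\ge1:S_k\le0\}$, with $\inf\emptyset=\infty$ and $T_\infty=\infty$. Thus $T_\tau$ is the first decision time after $0$ at which the arm is at or below its starting point. It is denoted by $T_x^-$ in \cite{PY}.

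\begin{theorem}\label{thm_main}
For any real L\'evy process $X$, under Assumption \ref{ass}, the supremum in \eqref{index} is attained at $\tau$, and for all $x\in\R$,
\begin{equation}\label{formula}
\Gamma(x)=\frac{R(x)+\lambda\,\E\Big[\int_0^{T_\tau}e^{-qs}R(x+X(s))1_{\{X(s)>0\}}\,\diff s\Big]}
{1+\lambda\,\E\Big[\int_0^{T_\tau}e^{-qs}1_{\{X(s)>0\}}\,\diff s\Big]}.
\end{equation}
\end{theorem}

\begin{proof}
Write $F_M(a):=\nu_M((a,\infty))$, and let $a\ge0$. The starting point $S_0=0$ contributes nothing to $F_M(a)$. Since $\{k+1<M\}\subset\{k<M\}\in\A_k$, the first equality in \eqref{step} gives
\begin{equation}\label{sub}
\begin{split}
w_MF_M(a)&=\sum_{k\ge0}\E\big[e^{-qT_{k+1}};\ k+1<M,\ S_{k+1}>a\big]\\
&\le\sum_{k\ge0}\E\big[e^{-qT_{k+1}};\ k<M,\ S_{k+1}>a\big]\\
&=\beta\sum_{k\ge0}\E\big[e^{-qT_k};\ k<M,\ S_k>a-\xi\big]
=\beta\,w_M\,\E[F_M(a-\xi)].
\end{split}
\end{equation}
For $M=\tau$ there is equality, because
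\begin{equation}\label{event}
\{k+1<\tau\}=\{k<\tau\}\cap\{S_{k+1}>0\}.
\end{equation}
For $a<0$ we have $F_M(a)\le1=F_\tau(a)$. Lemma \ref{lem}, applied to $F_M-F_\tau$, now gives $F_M\le F_\tau$. As $R$ is nondecreasing, $\tau$ attains the supremum in \eqref{index}.

It remains to write out $\nu_\tau$. For Borel $f\ge0$, by \eqref{event} and \eqref{step},
\begin{align*}
w_\tau\int f\,\diff\nu_\tau
&=f(0)+\sum_{k\ge0}\E\big[e^{-qT_{k+1}}f(S_{k+1})1_{\{S_{k+1}>0\}};\ k<\tau\big]\\
&=f(0)+\lambda\,\E\Big[\int_0^{T_\tau}e^{-qs}f(X(s))1_{\{X(s)>0\}}\,\diff s\Big].
\end{align*}
Taking for $f$ the positive and negative parts of $R(x+\cdot)$, and then $f=1$, gives \eqref{formula}.
\end{proof}

\begin{remark}
The following picture explains the proof but is not used in it. As in \cite{KV}, return the walk to $0$ whenever it is stopped or killed by the discount. Then $\nu_M$ is its long-run distribution. At each step the controller chooses between the current position and $0$, and $\tau$ is the rule that always takes the larger of the two.
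\end{remark}

Write $\mu_1^\lambda:=\nu_\tau$ and $F:=F_\tau$. The proof has shown that $F$ solves the Lindley equation
\begin{equation}\label{lindley}
F(a)=1\quad(a<0),\qquad F(a)=\beta\,\E[F(a-\xi)]\quad(a\ge0).
\end{equation}
It is the only bounded Borel solution, by Lemma \ref{lem} applied to the difference of two solutions in both orders. Let $U\sim\mu_1^\lambda$ be independent of $\xi$, and let $\mu_2^\lambda$ be the law of $V:=U+\xi$. By Theorem \ref{thm_main} and \eqref{Rr},
\begin{equation}\label{rep}
\Gamma(x)=\E[R(x+U)]\ \text{ in Problem 1},\qquad
p\,\Gamma(x)=\E[r(x+V)]\ \text{ in Problem 2}.
\end{equation}

\section{Spectrally one-sided cases}\label{sec_onesided}

We now solve \eqref{lindley} when all jumps of $X$ have the same sign. The assumptions of Section \ref{sec_model} on $R$ and $r$ remain in force.

\subsection{Scale functions}
Let $Y$ be a spectrally negative L\'evy process, that is, one with no upward jumps whose paths are not monotone. Put $\psi(\theta):=\log\E[e^{\theta Y(1)}]$ for $\theta\ge0$. For $s>0$, let $\Phi(s)$ be the positive root of $\psi=s$, and abbreviate
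\[
\phi:=\Phi(q)<\eta:=\Phi(q+\lambda).
\]
The scale function $W^{(s)}$ vanishes on $(-\infty,0)$. On $[0,\infty)$ it is the continuous nonnegative function with Laplace transform $1/(\psi(\theta)-s)$, $\theta>\Phi(s)$. As in \cite{PY}, define for $y\ge0$
\[
H^{(q)}(y;\eta):=e^{\eta y}\Big(1-\lambda\int_0^ye^{-\eta z}W^{(q)}(z)\,\diff z\Big)-\frac{\lambda}{\eta-\phi}W^{(q)}(y).
\]

We quote one standard fact \cite[Theorem 2.7(iv)]{KKR}: $Y(\ex_p)$ has density $p\,g^{(p)}$, where
\begin{equation}\label{g}
g^{(p)}(u):=\frac{e^{-\eta u}}{\psi'(\eta)}-W^{(p)}(-u),\qquad u\in\R.
\end{equation}
In particular, the overshoot of $Y(\ex_p)$ above any level $a\ge0$, given that it is positive, is exponential with rate $\eta$. Also, directly from the definition of $\psi$,
\begin{equation}\label{mgf}
\beta\,\E\big[e^{\theta Y(\ex_p)}\big]=\frac{\lambda}{p-\psi(\theta)},\qquad 0\le\theta<\eta.
\end{equation}

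\subsection{Gittins index for spectrally one-sided arms}

\begin{proposition}\label{prop_SN}
Let $X=Y$ be spectrally negative. In Problem 1,
\[
\Gamma(x)=\frac{\phi}{\eta}\Big(R(x)+(\eta-\phi)\int_0^\infty R(x+y)e^{-\phi y}\,\diff y\Big).
\]
In Problem 2 the same formula holds with $R(x)=\int_\R r(x+u)g^{(p)}(u)\,\diff u$.
\end{proposition}

\begin{proof}
Put $b:=1-\phi/\eta$. Let $G(a):=be^{-\phi a}$ for $a\ge0$ and $G(a):=1$ for $a<0$. For $a\ge0$,
\[
\beta\,\E[G(a-\xi)]=be^{-\phi a}\,\beta\,\E[e^{\phi\xi}]+\beta\,\E\big[1-be^{\phi(\xi-a)};\ \xi>a\big].
\]
The first term is $G(a)$, by \eqref{mgf} with $\theta=\phi$. Since the overshoot is exponential, the second is $\beta\,\p(\xi>a)\big(1-b\eta/(\eta-\phi)\big)=0$. So $G$ solves \eqref{lindley}, and $F=G$. Now use \eqref{rep}, together with \eqref{Rr} and \eqref{g} for Problem 2.
\end{proof}

\begin{proposition}\label{prop_SP}
Let $X=-Y$ be spectrally positive, and put $c:=q\eta/(p\phi)$. In Problem 1,
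\[
\Gamma(x)=c\,\Big(R(x)+(\eta-\phi)\int_0^\infty R(x+y)H^{(q)}(y;\eta)\,\diff y\Big).
\]
In Problem 2 the same formula holds with $R(x)=\int_\R r(x-u)g^{(p)}(u)\,\diff u$.
\end{proposition}

\begin{proof}
We follow the classical derivation of the Pollaczek--Khinchine formula. Let $L(\theta):=\E[e^{-\theta U}]$. Equation \eqref{lindley} says that on $(0,\infty)$ the law of $U$ is $\beta$ times that of $V$. Given $V<0$, the variable $-V$ is the overshoot of $-\xi$ above $U$, so it is exponential with rate $\eta$. Hence, by \eqref{mgf}, for $0\le\theta<\eta$,
\[
L(\theta)-1=\beta\,\E\big[e^{-\theta V}-1;\ V>0\big]
=\frac{\lambda L(\theta)}{p-\psi(\theta)}-\beta-\frac{C\theta}{\eta-\theta},
\]
where $C:=\beta\,\p(V<0)$. Rearranging gives
\begin{equation}\label{L}
L(\theta)\,\frac{q-\psi(\theta)}{p-\psi(\theta)}=\frac qp-\frac{C\theta}{\eta-\theta}=c\,\frac{\phi-\theta}{\eta-\theta}.
\end{equation}
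For the last step, the left side vanishes at $\theta=\phi$, which forces $C=q(\eta-\phi)/(p\phi)$.

Both $L$ and $\psi$ are analytic on $(0,\infty)$, so \eqref{L}, with denominators cleared, holds for all $\theta>0$. For $\theta>\eta$ it reads
\[
L(\theta)=c\,\Big(1+\frac{\eta-\phi}{\theta-\eta}\Big)\Big(1-\frac{\lambda}{\psi(\theta)-q}\Big).
\]
The two brackets are the Laplace transforms of the signed measures $\delta_0+(\eta-\phi)e^{\eta y}\diff y$ and $\delta_0-\lambda W^{(q)}(y)\diff y$ on $[0,\infty)$. By the definition of $H^{(q)}$, their convolution is $\delta_0+(\eta-\phi)H^{(q)}(y;\eta)\diff y$. Thus $\mu_1^\lambda$ is $c$ times this measure, and we finish as in Proposition \ref{prop_SN}.
\end{proof}

\section{Convergence of the Gittins index as $\lambda\to\infty$}\label{sec_conv}

Here $X$ is again an arbitrary real L\'evy process, and we write $\Gamma^\lambda$ for $\Gamma$. Assumption \ref{ass} does not depend on $\lambda$, because by \eqref{step} the expectation in it equals $|R(x)|+\lambda\,\E\int_0^\infty e^{-qs}|R(x+X(s))|\,\diff s$.

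\begin{proposition}\label{prop_conv}
As $\lambda\to\infty$, both $\mu_1^\lambda$ and $\mu_2^\lambda$ converge weakly to the measure $\mu$ of \eqref{mu}. Moreover, for each $x\in\R$:
\begin{enumerate}
\item in Problem 1, if $R$ is continuous, then $\Gamma^\lambda(x)\uparrow\int R(x+y)\mu(\diff y)$;
\item in Problem 2, if $r$ is bounded and continuous, then $(q+\lambda)\Gamma^\lambda(x)\to\int r(x+y)\mu(\diff y)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\overline S:=\max\{S_k:k\ge0,\ T_k<\ex_q\}$ and $G(a):=\p(\overline S>a)$. For $a\ge0$, conditioning on the first step and using the lack of memory of $\ex_q$ gives
\[
G(a)=\E[e^{-qT_1}G(a-S_1)]=\beta\,\E[G(a-\xi)].
\]
So $G$ solves \eqref{lindley}, and $F=G$; compare \cite[Proposition 2]{BKM}.

For $a\ge0$, we have $\overline S\le a$ exactly when the Poisson process misses the set $\{0<t<\ex_q:X(t)>a\}$. Let $\ell_a$ be the Lebesgue measure of this set. As usual for Poisson observations (see \cite{AIZ}), we obtain
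\[
F(a)=1-\E[e^{-\lambda\ell_a}]\ \uparrow\ \p(\ell_a>0)=\mu((a,\infty))\qquad\text{as }\lambda\uparrow\infty,
\]
where the last equality holds because $X$ is right-continuous. Thus $\mu_1^\lambda\to\mu$ weakly. Also $\xi$ has the law of $X(\ex_1/p)$, which tends to $0$ almost surely, so $\mu_2^\lambda\to\mu$ weakly. With \eqref{rep} this gives (2). For (1), write
\[
\Gamma^\lambda(x)=R(x)+\int_0^\infty F(a)\,\diff_aR(x+a)
\]
and apply monotone convergence.
\end{proof}

\begin{remark}
In the one-sided cases the limit can be read off from Section \ref{sec_onesided}, since $\eta\to\infty$ with $\lambda$. If $X$ is spectrally negative, then $F(a)\to e^{-\phi a}$ for $a\ge0$. If $X$ is spectrally positive, we let $\lambda\to\infty$ in \eqref{L}. The Laplace transform of $\mu$ is therefore
\[
\frac{\phi}{\phi+\theta}\qquad\text{or}\qquad\frac q\phi\,\frac{\theta-\phi}{\psi(\theta)-q},
\]
respectively, the second being extended by continuity at $\theta=\phi$. These are the limits in \cite[Propositions 5.1 and 5.2]{PY}.
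\end{remark}

\begin{remark}
For general $X$, the weak convergence of $\mu_1^\lambda$ also follows from the decomposition in \cite[Proposition 4.1]{NPYZ} and its proof; see also \cite{BM}. Statement (1) appears in \cite[Proposition 4.2]{NPYZ} under additional exponential moment and growth conditions.
\end{remark}

\section{Concluding remarks}\label{sec_concl}

We obtained the index formula of \cite{PY} from the one-step inequality \eqref{sub}, and its consequences from the corresponding equation \eqref{lindley}. Like \cite{PY}, this paper computes the index of one arm. For the optimality of the index policy with several arms, see \cite[Theorem 2.1]{NPYZ}.

The comparison also applies in the setting of \cite[Proposition 2.1]{NPYZ}. Let the arm $X$ be a time-homogeneous real Markov process started at $x$, and let $(T_k)$ be an independent renewal sequence with positive gaps. Put $\beta:=\E[e^{-qT_1}]<1$. Suppose that for each $a$ the function
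\[
h_a(y):=\E_y[e^{-qT_1};\ X(T_1)>a]
\]
is nondecreasing, as it is for order-preserving arms. Define $\nu_M$ and $F_M$ as before, let $\tau:=\inf\{k\ge1:X(T_k)\le x\}$, and put $D:=F_M-F_\tau$ and $d:=\sup_a\max\{D(a),0\}$. Then $D(a)\le0$ for $a<x$. For $a\ge x$, the computation \eqref{sub} gives
\[
D(a)\le\int h_a\,\diff(\nu_M-\nu_\tau)=\int_0^\beta(\nu_M-\nu_\tau)(\{h_a>t\})\,\diff t\le\beta d,
\]
because each set $\{h_a>t\}$ is an upper half-line, the whole line or empty. Hence $d=0$, and $\tau$ is again optimal for every nondecreasing reward whose discounted sum is absolutely integrable.

\end{document}
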